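# How many cutting planes does the random k-way equipartition problem need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study relaxations, in the edge variables, of the minimum weight k-way equipartition problem on $n=kS$ vertices. The division size $S$ is fixed, the weights are independent and uniform on $[0,1]$, and the cutting planes come from a family chosen before the weights are drawn. For $S=3$ and $S=4$, the 2-partition inequalities give a bound within a constant factor of the optimum, with probability arbitrarily close to one. For every $S\ge5$, any family of at most $\exp(n^{1.01})$ valid inequalities leaves a polynomially large ratio with high probability, even together with the semidefinite constraint. For $S\ge7$, the number of inequalities needed for a constant ratio is $\exp(n^{2-2/S+o(1)})$.

**Keywords:** Graph equipartition, cutting planes, random weights, integrality gap, lower bounds.

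## 1 Introduction

Let $(V,E)$ be a complete graph with $n=kS$ vertices and edge weights $c_e$. A **k-way equipartition** splits $V$ into $k$ *divisions* of $S$ vertices each. Its cost is the weight of the edges inside the divisions, and OPT denotes the least cost. Let $Q(kS)$ be the set of incidence vectors of these edge sets. Mitchell's branch-and-cut algorithm [14] starts from

$$\bar Q(kS):=\Big\{x\in[0,1]^E:\sum_{e\in\delta(v)}x_e=S-1\ \ \forall v\in V\Big\}$$

and adds inequalities from several families. For a family $\mathcal F$ of inequalities valid for $Q(kS)$, define

$$\mathrm{LP}(\mathcal F):=\min\{c^Tx: x\in\bar Q(kS),\ x\text{ satisfies every member of }\mathcal F\}.$$

Define $\mathrm{SDP}(\mathcal F)$ by also requiring that the symmetric matrix with entries $x_{uv}$ and unit diagonal be positive semidefinite, as in [10] and [14, §5].

The experiments in [14] all have $S=4$, and the random instances without geometric structure are the hardest of them. We ask how much can be gained by discovering further families of cuts. We fix $S\ge3$ and take the weights independent and uniform on $[0,1]$. Federico and Larsson Danielsson [5] showed that $\mathrm{OPT}=\Theta(n^{1-2/S})$ with high probability in this model.

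The family $\mathcal F$ may depend on $n$ and $S$, but not on the weights. Its coefficients and supports are unrestricted. A separation routine may of course use the weights to select members of $\mathcal F$.

We show that $S=4$ is the last value for which families of the usual size give a constant ratio. Table 1 summarizes the results.

| $S$ | necessary | sufficient |
|---|---|---|
| 3, 4 | | $O(n)$, using 2-partition inequalities |
| 5 | $n^{26/25-o(1)}$ | $O(n^{8/5}\log n)$ |
| 6 | $n^{11/9-o(1)}$ | $O(n^{5/3}\log n)$ |
| $\ge7$ | $\Omega(n^{2-2/S})$ | $O(n^{2-2/S}\log n)$ |

Table 1: The value of $\log|\mathcal F|$ for a constant ratio with any fixed probability in $(0,1)$

For fixed $S$, all the families in [14] together contain $\exp(O(n\log n))$ inequalities. The same bound holds if we take any $\exp(O(n\log n))$ inequalities and relabel their vertices in every possible way. For $S\ge5$, such a family leaves a ratio $\Omega(n^{1/200})$ with high probability.

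The 2-partition inequalities are due to Grötschel and Wakabayashi [6]. Labbé and Özsoy [13] found further facets for partitions with size constraints. Ji and Mitchell [9] approached the problem by branch-and-price. We know of no earlier lower bound on the number of cuts needed for random instances of this problem.

The closest lower bounds we know are the average case bounds of Braun, Fiorini and Pokutta [2] for extended formulations of the stable set problem. Bounds on extended formulations cannot give our results, because dynamic programming over subsets of $V$ gives an exact extended formulation of size $2^{O(n)}$.

We construct a cheap fractional point from the weights, and show that any one valid inequality is extremely unlikely to cut it off. Counting facets through the probabilities of halfspaces goes back to Dyer, Füredi and McDiarmid [3] and Bárány and Pór [1]. Kolliopoulos and Moysoglou [12] use sets of fractional points in a related way. Our main task is to prove the probability estimate for an arbitrary valid inequality.

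We list the results we use in §2 and prove the positive results in §3. The fractional point is constructed in §4, the probability estimate is proved in §5, and the lower bounds follow in §6.

### 1.1 Notation

For a vector $x$ on the edges, $x(U)$ is its sum over the edges inside $U\subseteq V$, and $x(v,U):=\sum_{u\in U\setminus v}x_{uv}$. For a function $f$ on the vertices, $f(U):=\sum_{u\in U}f(u)$. We write $t^+:=\max(t,0)$ and $t^-:=\max(-t,0)$.

The graph $G_r$ consists of the edges with $c_e\le r$, so $G_1$ is complete. The common neighborhood in $G_r$ of a vertex or vertex set $\tau$ is $N_r(\tau)$. "With high probability" (whp) means with probability tending to one as $n\to\infty$ through multiples of $S$. Constants in $O(\cdot)$ depend only on $S$.

## 2 Results on matchings and concentration

Besides the usual Chernoff bounds, we use the following results.

- *Edmonds [4].* A vector $y\ge0$ is a convex combination of matchings if its sum at each vertex is at most one and $y(U)\le(|U|-1)/2$ for every odd set $U$.

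- *Hajnal and Szemerédi [7].* A graph on $mS$ vertices with maximum degree less than $m$ can be partitioned into $m$ independent sets of size $S$.

- *Haxell [8].* Let $\mathcal H_1,\dots,\mathcal H_m$ be families of nonempty sets of size at most $S$. Suppose that for every nonempty index set $I$ and every set $Z$ with $|Z|\le2S|I|$, some member of $\bigcup_{i\in I}\mathcal H_i$ misses $Z$. Then one can choose pairwise disjoint sets, one from each family.

- *Tropp [15].* Consider independent positive semidefinite matrices of order $D$, each of norm at most $L$, whose expectations have a sum of norm at most $L$. For $t\ge6$, their sum has norm above $tL$ with probability at most $D2^{-t}$.

- *Kim and Vu [11].* Let $Y$ be a multilinear polynomial of bounded degree, with nonnegative coefficients, in at most $n^2$ independent 0–1 variables. Suppose every partial derivative of positive order has expectation $O(n^{-\alpha}\,\mathbb EY)$, for a fixed $\alpha>0$. Then $Y=(1+o(1))\mathbb EY$, except with probability smaller than any power of $1/n$.

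## 3 Families that give good bounds

**Lemma 1** *If $p\le n^{-2/S}$, then whp at least $n/3$ vertices lie in no $S$-clique of $G_p$.*

**Proof:** At $p=n^{-2/S}$, the second moment method shows that whp there are $(1+o(1))n/S!$ such cliques. They cover at most $(1/2+o(1))n$ vertices. Smaller $p$ follow by monotonicity. □

**Theorem 1** *Let $S\ge3$ and $1/n\le p\le n^{-2/S}$. There is a family $\mathcal F$ of $\exp(O(n^2p\log n))$ valid inequalities with $\mathrm{LP}(\mathcal F)\ge np/(3S)$ whp. In particular, $\mathrm{OPT}\ge n^{1-2/S}/(3S)$ whp.*

**Proof:** For a graph $H$ on $V$, let $\nu(H)$ count the vertices in no $S$-clique of $H$. A division containing such a vertex uses an edge outside $H$, so

$$\sum_{e\notin H}x_e\ge\nu(H)/S\tag{1}$$

is valid. Take these inequalities for all $H$ with at most $n^2p$ edges. Whp $G_p$ is one of these graphs. Every edge outside it has weight above $p$, so Lemma 1 gives the result. □

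The same argument proves (1) for fractional partitions of $V$ into $S$-sets. Thus the set partitioning relaxation, which has only $\binom nS$ variables, has a constant ratio whp for every fixed $S\ge3$.

For small $S$ it is enough to use the 2-partition inequalities with a single vertex on one side:

$$x(v,W)-x(W)\le1\qquad(v\in V,\ W\subseteq V\setminus v).\tag{2}$$

**Theorem 2** *Let $S\in\{3,4\}$ and let $\mathcal F$ consist of the inequalities (2). For each $\varepsilon>0$ there is $C$ such that $\mathrm{LP}(\mathcal F)\ge n^{1-2/S}/C$ with probability at least $1-\varepsilon$ for all large $n$.*

**Proof:** Let $x$ be feasible and write $N=N_p$.

For $S=3$, take $p=n^{-2/3}$. The degree equation and (2) give $x(v,V\setminus N(v))+x(N(v))\ge1$. If $v$ lies in no triangle of $G_p$, every edge in this inequality has weight above $p$. Whp no pair has seven common neighbors, since $n^2(np^2)^7\to0$. Summing over the vertices of Lemma 1 gives $n/3\le8c^Tx/p$.

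For $S=4$, take $p=\rho n^{-1/2}$ with $\rho$ a small constant. Let $t(e)$ count the common neighbors of the ends of $e$. For $e\subseteq N(v)$, let $t_v(e)$ count those outside $N(v)\cup v$. Whp no three vertices have seven common neighbors, so $t(e)\le7+t_v(e)$. Let $L_v$ be the graph on $N(v)$ whose edges satisfy $c_e\le p(7+t_v(e))$.

Condition on $N(v)$. Each $t_v(e)$ is binomial with mean at most one, so $\mathbb E(7+t_v(e))^3\le9^3$. These variables are independent of the weights inside $N(v)$, and they are mutually independent for disjoint edges. Split a cycle of length $m$ into three matchings and apply Hölder's inequality. This shows that the cycle belongs to $L_v$ with probability at most $(9p)^m$.

The expected number of cycles in $L_v$ is therefore at most $\sum_{m\ge3}(9\rho^2)^m$, which is below $\varepsilon/4$ for small $\rho$. With probability at least $1-\varepsilon/2$, the graph $L_v$ is a forest for at least $n/2$ vertices $v$. For such a vertex, apply (2) to the two color classes $W_1,W_2$ of $L_v$ to get

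$$x(v,V\setminus N(v))+x(W_1)+x(W_2)\ge1.$$

Sum these inequalities. An edge $e$ appears at most twice through the first term, and only if $c_e>p$. It appears at most $t(e)$ times through the other terms, and only if $c_e>pt(e)$. Hence $n/2\le3c^Tx/p$. □

## 4 A cheap fractional point

### 4.1 Parameters

Put $\eta:=1/(100S^2)$, $\kappa:=1/(4S)$ and $\gamma:=4^{-J}$, where $J$ is a sufficiently large integer depending only on $S$. Constants in $O(\cdot)$ do not involve $J$, while those in $O_J(\cdot)$ may.

We work with a set $R$ of *scales* and a number $\theta$, in one of two settings.

- **Setting I.** Here $S\ge3$, $p\to0$ and $np^3/\log n\to\infty$. Put $R:=\{p,1\}$ and $\theta:=\gamma^2$.

- **Setting II.** Here $S\in\{5,6\}$, and $0<\alpha\le1/200$ is fixed. Put $R:=\{p,q,1\}$, where
$$p:=n^{-2/S-\alpha},\qquad q:=n^{-2(S-2)/S^2+\alpha},\qquad\theta:=n^{-\alpha}p^2/q.$$

In both settings $\theta np\ge\log^2n$ and $np^2/\log n\to\infty$. When $r<1$ is a scale, $s$ always denotes the next larger scale. In Setting II, substitution gives

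$$npq^{S/2}\ge n^\alpha,\qquad\theta=o(r^2/s)\ \text{ for }r\in\{p,q\},\qquad\theta n^2p=n^{\chi_S-5\alpha},\tag{3}$$

where $\chi_5:=26/25$ and $\chi_6:=11/9$. Finally, define

$$\omega_e:=\sum_{r\in R:\ e\in G_r}\frac1{nr},\qquad\text{so that}\quad\frac1n\le\omega_e\le\frac3{np}.$$

### 4.2 Typical weights

We need two properties in both settings.

**(T1)** For $r\in R$ and $|\tau|\in\{1,2\}$, we have $|N_r(\tau)|=(1+o(1))nr^{|\tau|}$. In Setting I this also holds for $|\tau|=3$.

**(T2)** For $r\in R$ and all $Y,Z\subseteq V$,
$$\sum_{v\in Y}|N_r(v)\cap Z|\le(1+\kappa)r|Y||Z|+O((|Y|+|Z|)\log n).$$

In Setting I, call $Z$ *small* if $|Z|\le\eta n/8$. Call it *heavy for* $\tau$ if $|N_p(\tau)\cap Z|\ge\eta np^{|\tau|}$. We need two more properties in this setting.

**(T3)** For each vertex $w$, a small set $Z$ is heavy for $O(p|Z|\log n)$ of the edges of $G_p$ inside $N_p(w)$.

**(T4)** Given $m\ge1$ disjoint pairs, no small set of at most $4Sm$ other vertices is heavy for all of them.

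In Setting II, let $r<1$ be a scale. For $u\ne w$, let $\mathcal T(u,w)$ consist of the $(S-2)$-sets $T\subseteq N_r(u)\setminus w$ for which $T\cup w$ is a clique of $G_s$. Put $\mu:=(nr)^{S-2}s^{\binom{S-1}2}/(S-2)!$. We need the following for both choices of $r$.

**(T5)** The family $\mathcal T(u,w)$ has $(1+o(1))\mu$ members. Each vertex lies in at most $(1+o(1))(S-2)\mu/(nrs)$ of them. For each vertex $u$ and pair $e$,
$$\sum_w\omega_{uw}\,|\{T\in\mathcal T(u,w):e\subseteq T\}|=O(\mu/(n^2r^2s)).$$

**Lemma 2** *The properties required in each setting hold whp.*

**Proof:** Properties (T1) and (T2) follow from Chernoff and union bounds. For (T2), note that each edge is counted at most twice, and that there are at most $n^{|Y|+|Z|}$ choices of sets of given sizes.

For (T4), the sum of $|N_p(\tau)\cap Z|$ over the pairs is binomial with mean at most $m\eta np^2/8$. It reaches $m\eta np^2$ with probability $\exp(-\Omega(mnp^2))$. There are only $n^{O(m)}$ choices of the pairs and $Z$.

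For (T3), expose the edges of $G_p$ at $w$ and the set $F$ of its edges inside $N_p(w)$. By (T1), we may assume that $F$ has maximum degree at most $2np^2$. For $b\notin N_p(w)\cup w$, define $\xi_b\in\mathbb R^F$ by

$$\xi_b(\tau):=\mathbf 1[b\in N_p(\tau)]-p^2.$$

These vectors are independent and centered. Their covariance entries are at most $p^2$ on the diagonal, lie in $[0,p^3]$ for adjacent edges, and vanish otherwise. Each covariance matrix therefore has norm at most $5np^5$.

Property (T1) also gives $\|\xi_b\|^2\le2n^2p^5+p^4|F|\le5n^2p^5$. Apply Tropp's bound to the matrices $\xi_b\xi_b^T$, replacing by zero any whose norm exceeds $5n^2p^5$. Whp, for every $w$, their sum has norm $O(n^2p^5\log n)$.

Suppose a small set $Z$ is heavy for every edge in $F'\subseteq F$, and let $Z':=Z\setminus(N_p(w)\cup w)$. For $\tau\in F'$,

$$\sum_{b\in Z'}\xi_b(\tau)\ge\eta np^2-2np^3-1-\eta np^2/8\ge\eta np^2/2.$$

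The norm bound gives $|F'|(\eta np^2/2)^2=O(|Z|n^2p^5\log n)$, which is (T3).

Property (T5) follows from (T1) when $s=1$. When $s=q$, expose the weights at $u$. Each quantity counts $(S-1)$-cliques of $G_q$ through one prescribed vertex or one prescribed edge. (In the last sum, treat each scale in $\omega_{uw}$ separately.) The remaining vertices range over sets of size at least $np/2$, and the expectations agree with the stated bounds.

A set of unprescribed clique edges that touches $j$ unprescribed vertices has at most $jS/2$ edges. The corresponding expected derivative, divided by the mean, is $O((npq^{S/2})^{-j})=O(n^{-\alpha})$. The result follows from the Kim–Vu bound. □

We fix the constants and error terms supplied by this lemma, and call weights satisfying these properties *typical*.

Summing (T2) over the scales gives

$$\sum_{v\in Y}\omega(v,Z)\le\frac{4|Y||Z|}n+O\Big(\frac{(|Y|+|Z|)\log n}{np}\Big).$$

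Hence, if $tnp\ge\log^2n$ and $|Z|\le tn/8$, then

$$|\{v:\omega(v,Z)\ge t\}|=O\Big(\frac{|Z|\log n}{tnp}\Big)=o(|Z|).\tag{4}$$

### 4.3 The point

**Lemma 3** *For typical weights and $r\in R$, there is a vector $x^r$ supported on $G_r$, with sum one at every vertex and $x^r_e=(1+o(1))/(nr)$ for $e\in G_r$. As a symmetric matrix with zero diagonal, it has no eigenvalue below $-o(1)$.*

**Proof:** Let $P$ be the transition matrix of the random walk on $G_r$, and put $x^r_{uv}:=(1+z_u+z_v)/(nr)$ on $G_r$. The vertex sums equal one exactly when $(I+P)z=t$, where $t_u:=nr/|N_r(u)|-1=o(1)$.

By (T1), every row of $P^2$ is within $o(1)$ of uniform in the $\ell_1$ norm. For any $z$ and $t=(I+P)z$, we have $z=P^2z+(I-P)t$. So $z$ differs from a constant vector by at most $2\|t\|_\infty+o(\|z\|_\infty)$. Since $I+P$ doubles constant vectors, $\|z\|_\infty=O(\|t\|_\infty)$. Thus $I+P$ is invertible, and our system has a solution with $\|z\|_\infty=o(1)$.

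The rows of the square of the matrix $x^r$ are also within $o(1)$ of uniform. Its eigenvalues orthogonal to the constant vectors are therefore $o(1)$. □

Let $\lambda_r:=p/r$ for the scales $r>p$, and choose $\lambda_p=1-o(1)$ so that $\sum_r\lambda_r=1$. Define

$$x^*:=(S-1)\sum_{r\in R}\lambda_rx^r.$$

By Lemma 3, $x^*$ lies in $\bar Q(kS)$ and satisfies the semidefinite constraint. Since $c^Tx^r\le nr/2$,

$$c^Tx^*\le2Snp.\tag{5}$$

## 5 One inequality rarely cuts off the point

Fix a valid inequality $a^Tx\ge a_0$. We show that, outside an event of very small probability, typical weights give

$$\operatorname{val}(a):=\min_{x\in Q(kS)}a^Tx\le a^Tx^*.\tag{6}$$

All estimates in this section are uniform in $a$.

The cheap edges at most vertices form a representative sample of the coefficients of $a$. We collect the exceptions in a set $B$ in §5.1, and cover $B$ by carefully chosen divisions in §5.2. In §5.3 we partition the other vertices almost at random.

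### 5.1 Reduced coefficients and exceptional vertices

Replacing $a_{uv}$ by $a_{uv}-\pi_u-\pi_v$, for any $\pi\in\mathbb R^V$, changes both sides of (6) equally. We make the following definitions for each such reduced vector, again written $a$.

For $J<j\le2J$, let $\ell_j(u)$ be the $\lceil2^{-j}n\rceil$th largest of the numbers $a^+_{uv}$. Let $<_j$ order the vertices by $\ell_j$, with ties broken by index. The *test sets* of $u$ are

$$\{v:a_{uv}>t\}\quad\text{and}\quad\{v<_ju:a_{uv}>t\}\qquad(t\ge0,\ J<j\le2J).$$

Call $u$ *deficient* if $|N_r(u)\cap W|<r|W|-\gamma nr/2$ for some scale $r$ and some test set $W$ of $u$.

**Lemma 4** *There is $\rho_S>0$ such that, with probability at least $1-\exp(-2\rho_S\theta n^2p)$, every choice of $\pi$ gives at most $\theta n/16$ deficient vertices.*

**Proof:** The test sets are determined by the weak ordering of the reduced coefficients and zero. This ordering is determined by the signs of at most $n^4$ affine functions of $\pi\in\mathbb R^n$, so there are $n^{O(n)}$ possibilities.

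If the conclusion fails, there are $m:=\lceil\theta n/32\rceil$ vertices $u$, each with a test set $W_u$ that fails at the same scale $r$. There are $n^{O(n)}$ choices of all these data.

For a fixed choice, $\sum_u|N_r(u)\cap W_u|$ is a sum of independent variables in $[0,2]$ with mean at most $mnr$. It falls $\gamma mnr/2$ below its mean with probability at most $\exp(-\gamma^2mnr/16)$. Since $\theta np\ge\log^2n$, the union bound proves the lemma. □

For the rest of the argument, assume that the weights are typical and that the conclusion of Lemma 4 holds. The linear program

$$\min\Big\{a^Ty:\ 0\le y\le\omega,\ \sum_{e\in\delta(v)}y_e=\gamma\ \ \forall v\in V\Big\}$$

is feasible, since we can take $y_e=\gamma/(n-1)$. Fix an optimal $y$, and reduce $a$ by optimal dual multipliers of the equations. Complementary slackness gives

$$a_e>0\ \Rightarrow\ y_e=0,\qquad a_e<0\ \Rightarrow\ y_e=\omega_e.\tag{7}$$

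The next lemma is a standard closure argument for expanding graphs.

**Lemma 5** *There is a set $B$ of at most $\theta n/8$ vertices that contains the deficient vertices, and an order $\prec$ on $V$ with $B$ first, such that*

$$\omega(v,\{u\in B:u\prec v\})<\theta\qquad\forall v\in V.\tag{8}$$

**Proof:** Start with the deficient vertices, and repeatedly add any outside vertex $v$ with $\omega(v,B)\ge\theta$. If the set doubled in size, half of its vertices would satisfy this inequality, contradicting (4). By (4) again, each nonempty $Z\subseteq B$ contains a vertex with $\omega(v,Z)<\theta$. Removing such vertices one at a time orders $B$ from last to first. □

Let $E_1$ be the set of edges meeting $B$, and let $E_0:=E\setminus E_1$. For $F\subseteq E$, define

$$A_r^\pm(F):=\frac1{nr}\sum_{e\in F\cap G_r}a_e^\pm,\qquad A_r^\pm:=A_r^\pm(E).$$

Now fix a scale $r<1$.

**Lemma 6** *There are $\beta\in[\gamma,2^{-J}]$ and a function $\ell\ge0$ on $V$, zero on $B$, with the following properties.*

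1. *Each $u\notin B$ has $a_{uv}>\ell(u)$ for fewer than $\beta n$ vertices $v$.*
2. *$\beta\ell(V)\le8A_r^+/J$.*
3. *If $K:=\{uv\in E_0:a_{uv}>\max(\ell(u),\ell(v))\}$, then*
$$\frac1n\sum_{e\in E_0\setminus K}a_e^+\le A_r^+(E_0)+2\gamma\ell(V).$$

**Proof:** Let $u\notin B$. If $0\le t<\ell_j(u)$, then at least $2^{-j-1}nr$ vertices $v\in N_r(u)$ have $a_{uv}>t$, because $u$ is not deficient. Summing a geometric series and integrating over $t$ gives

$$\sum_j2^{-j}\ell_j(u)\le\frac4{nr}\sum_{v\in N_r(u)}a^+_{uv}.$$

Sum over $u\notin B$. For one of the $J$ values of $j$, the choice $\beta:=2^{-j}$ and $\ell:=\ell_j$ outside $B$ satisfies the second property. The first holds by definition.

For the third, charge each edge of $E_0\setminus K$ to its larger end $u$ in the order $<_j$. The charge to $u$ is at most $\int_0^{\ell(u)}|W_t|\,dt$, where $W_t:=\{v<_ju:a_{uv}>t\}$. Since $u$ is not deficient and satisfies (8),

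$$\frac{|W_t|}n\le\frac{|(N_r(u)\cap W_t)\setminus B|}{nr}+\theta+\frac\gamma2.$$

Integrate and sum over $u$. □

### 5.2 Covering the exceptional vertices

In the next lemma, $\varphi(v)$ is a price for using vertex $v$. For a family $\mathcal D$ of disjoint sets, write $a(\mathcal D):=\sum_{D\in\mathcal D}a(D)$.

**Lemma 7** *Let $\varphi\ge\ell$ be a function on $V$ that is zero on $B$. There is a family $\mathcal D$ of at most $|B|$ disjoint $S$-sets, with union $U\supseteq B$, such that*

$$a(\mathcal D)+\varphi(U)\le\Big(S-1-\frac2S\Big)A_r^+(E_1)-SA_r^-(E_1)+O(\gamma)\big(A_r^++\varphi(V)\big)+o(r/s)A_s^+.\tag{9}$$

The first coefficient equals $(S-2)(1+1/S)$. It arises because a vertex of $B$ gets one partner at nonpositive cost and $S-2$ partners at about average cost. We treat the two settings separately.

**Proof in Setting I:** Here $r=p$ and $s=1$. Write $N:=N_p$ and $d:=np$.

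*Roots and pools.* A *root* is either a vertex of $B$ or an edge $e\in E_1\cap G_p$ with $a_e<0$. By (7), at most $\gamma d$ edge roots meet any vertex.

A vertex root $v$ is *crowded* if $\omega(v,B)\ge\theta$. An edge root is *crowded* if $B$ is heavy for it. By (4), the set $X$ of crowded vertex roots has size $O(\log n/p)=o(np^2)$.

The *pool* $\Omega(\tau)$ of a root is $V\setminus X$ if $\tau$ is crowded, and $V\setminus B$ otherwise. In either case, $\omega(v,V\setminus\Omega(v))<\theta$ for a vertex root $v$, and $V\setminus\Omega(\tau)$ is not heavy for an edge root $\tau$.

*Quantiles.* For a function $f\ge0$ on $V$, define

$$f[\tau]:=\int_0^\infty\mathbf 1\big[\{f>t\}\text{ is heavy for }\tau\big]\,dt.$$

The set $\{f>f[\tau]\}$ is not heavy for $\tau$. We apply this to $\varphi$ and to the functions $a_u^+(w):=a_{uw}^+$ and $f_b(w):=(a_{bw}-\ell(b))^+$, with $a_u^+(u)=f_b(b)=0$.

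For each vertex $b$, we claim the following bounds on sums over vertex roots and edge roots respectively:

$$\sum_{v:\ b\in\Omega(v)}f_b[v]=O\Big(\frac{\log n}d\Big)f_b(V),\qquad\sum_{\tau:\ b\in\Omega(\tau)\cap N(\tau)}f_b[\tau]=O(p\log n)f_b(V).\tag{10}$$

It suffices to count the roots for which a level set $Z=\{f_b>t\}$ is heavy, and integrate over $t$. If $Z$ is small, use (4) and (T3). If $Z$ is not small, then $b\in B$ by Lemma 6, so only crowded roots occur in the sums. Their numbers are at most $|X|=O(|Z|\log n/d)$ and, by (T3), $O(p|B|\log n)=O(p|Z|\log n)$. This proves (10).

We also have the following bounds on sums over edge roots, the second for each vertex $u$:

$$\frac1d\sum_\tau\varphi[\tau]=O(\gamma)\varphi(V),\qquad\sum_{\tau\ni u}a_u^+[\tau]=O(\gamma)\sum_{w\in N(u)}a^+_{uw}.\tag{11}$$

For the first, summing (T3) over $w$ shows that a small level set $Z$ is heavy for $O(|Z|\log n/p)=o(d|Z|)$ edges of $G_p$. Any other level set is heavy for at most $\gamma dn=O(\gamma d|Z|)$ edge roots.

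For the second, intersect the level set with $N(u)$ and call the result $Z$. If $|Z|\le\eta d/8$, then (T2) shows that $o(|Z|)$ vertices have $\eta np^2$ or more neighbors in $Z$. Otherwise, the number of edge roots at $u$ is at most $\gamma d=O(\gamma|Z|)$. This proves (11).

For vertex roots $v$ and edge roots $\tau$, set

$$g_v:=\frac1d\sum_{b\in N(v)\cap\Omega(v)}a^+_{vb},\qquad m_v:=\sum_{b\in\Omega(v)}\omega_{vb}\big(\varphi(b)+f_b[v]\big),\qquad m_\tau:=\frac1{np^2}\sum_{b\in N(\tau)\cap\Omega(\tau)}f_b[\tau].$$

No two vertex roots lie in each other's pools, so $\sum_vg_v\le A_p^+(E_1)$. Also $\sum_bf_b(V)\le2nA_1^+$. Hence (8) and (10) give

$$\frac1\gamma\sum_vm_v+\frac1d\sum_\tau m_\tau\le\gamma\varphi(V)+O_J\Big(\frac{\log n}{np^2}\Big)A_1^+=\gamma\varphi(V)+o(p)A_1^+.\tag{12}$$

*Selecting roots.* Sample each edge root independently with probability $2S/d$. Let $M$ consist of the sampled edges that meet no other sampled edge.

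The expected number of sampled edges at any vertex is at most $2S\gamma$. By Chernoff bounds, with probability at least $1-n^{-2}$ the set $V(M)$ is heavy for no root and $y(v,V(M))\le\gamma/8$ for every $v$. Condition on this event. Each edge root then belongs to $M$ with probability between $S/d$ and $3S/d$.

The *active* roots are the edges of $M$ and the vertices of $B\setminus V(M)$. They are disjoint and cover $B$, and there are at most $|B|$ of them.

*Completions.* A *completion* of an active root $\tau$ is a sequence $b_1,\dots,b_{S-|\tau|}$ of distinct vertices in $\Omega(\tau)\setminus V(M)$ that satisfies the following conditions.

- For $i<j$, we have $f_{b_i}(b_j)\le f_{b_i}[\tau]$.
- If $\tau$ is a vertex $v$, then $a_{vb_1}\le0$. For $i\ge2$, we have $b_i\in N(v)$ and $a_{vb_i}\le(1+1/S)g_v$. For every $i$, we have $\varphi(b_i)+f_{b_i}[v]\le2m_v/\gamma$.
- If $\tau$ is an edge $uv$, every $b_i$ lies in $N(\tau)$ and satisfies $\varphi(b_i)\le\varphi[\tau]$, $a^+_{ub_i}\le a_u^+[\tau]$, $a^+_{vb_i}\le a_v^+[\tau]$ and $f_{b_i}[\tau]\le m_\tau/\eta$.

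The first condition gives $a_{b_ib_j}\le\varphi(b_i)+f_{b_i}[\tau]$. The division $D$ formed by a root and its completion therefore satisfies

$$a(D)+\varphi(D)\le\begin{cases}(S-1-2/S)g_v+O(m_v/\gamma)&\text{if }\tau=v,\\ a_{uv}+\varphi(u)+\varphi(v)+O\big(\varphi[\tau]+a_u^+[\tau]+a_v^+[\tau]+m_\tau\big)&\text{if }\tau=uv.\end{cases}\tag{13}$$

An active vertex $v$ has a completion avoiding any set $Z$ with $\omega(v,Z)<\gamma/8$. To choose $b_1$, use the weights $y_{vb}$, which total $\gamma$ and are supported on nonpositive edges. By Markov's inequality, the condition involving $m_v$ excludes weight at most $\gamma/2$. The sets $Z$, $V(M)$ and $V\setminus\Omega(v)$ exclude at most $\gamma/4+\theta$ more, so a choice remains. For each later vertex, the condition involving $g_v$ excludes at most $dS/(S+1)$ members of $N(v)\cap\Omega(v)$. All the other conditions exclude at most $(\gamma+(S+1)\eta)d+S$ members of $N(v)$, so again a choice remains.

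An active edge $\tau$ has a completion avoiding any set $Z$ that is not heavy for it. At each step there are at most $S+7$ conditions besides distinctness, and each excludes at most $\eta np^2$ members of $N(\tau)$.

*Disjointness.* We check Haxell's condition. Let $I$ be a nonempty set of active roots and let $|Z|\le2S|I|$. Then $|Z|\le S\theta n/4\le\gamma n/64$. If at least half of $I$ consists of vertices, (4) gives one with $\omega(v,Z)<\gamma/8$. Otherwise, (T4) gives an edge of $I$ for which $Z\setminus V(M)$ is not heavy. So the active roots have pairwise disjoint completions.

An active vertex may occur in the completion of another root. In that case the vertex is not crowded and the other root is crowded. Discard the division rooted at each such vertex. No division with a crowded root is discarded, so the remaining divisions are disjoint and cover $B$.

The bounds in (13) for the discarded divisions are nonnegative, so we may sum (13) over all active roots. Take the expectation over $M$ and use (11), (12) and the bound on $\sum_vg_v$. This gives (9) for some choice of $M$. □

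**Proof in Setting II:** For $u\in B$, call $b$ *popular for $u$* if $y(u,N_s(b))>(1+2\kappa)\gamma s$. There are fewer than $m:=\lceil\log^2n/s\rceil$ such vertices. Indeed, a set $Z$ of $m$ popular vertices would satisfy

$$\kappa\gamma sm\le\sum_w\omega_{uw}\big(|N_s(w)\cap Z|-(1+\kappa)sm\big)^+.$$

Split $\omega$ into its scales $r'$, and apply (T2) to the vertices of $N_{r'}(u)$ that contribute a positive term. Since $m\le np$, the right side is $O(\log n)$, a contradiction.

Process the vertices $u\in B$ in the order $\prec$, skipping those already used. A *trial* for $u$ draws $w$ with probability $y_{uw}/\gamma$, and then draws $T$ uniformly from $\mathcal T(u,w)$. Accept the trial if $T\cup w$ contains no used vertex and $T$ contains no vertex popular for $u$. Repeat until a trial is accepted, and form the division $\{u,w\}\cup T$. We say that $u$ *picks* the vertices of $T\cup w$. All of them follow $u$ in the order.

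By (T5), for any $w$ the set $T$ contains a popular vertex with probability $O(m/(nrs))=o(1)$. A vertex $b$ can lie in $T$ only if $w\in N_s(b)$. If $b$ is not popular, it therefore lies in $T$ with probability at most $(1+2\kappa+o(1))(S-2)/(nr)$. At most $S|B|=o(np)$ vertices are ever used. Thus a trial is accepted with probability $1-o(1)$, whatever the history.

It follows that $u$ picks a given $w$ as its first partner with probability at most $2\omega_{uw}/\gamma$. It picks a given $b\in N_r(u)$ as a member of $T$ with probability at most $(S-1-2/S)/(nr)$. By (8), each vertex is picked with probability $O_J(\theta)=o(1)$. Hence $\mathbb E\varphi(U)=o(\varphi(V))$.

The edges $uw$ are nonpositive by (7). The edges from the vertices $u$ to their sets $T$ have total expected positive cost at most $(S-1-2/S)A_r^+(E_1)$.

All other edges used belong to $G_s$. A given edge joins $w$ to $T$ with probability $O_J(\theta/(nrs))$, by (8) and (T5). It can lie inside $T$ for at most $\theta nr$ choices of $u$, each with probability $O_J(1/(n^2r^2s))$. By (3), the expected positive cost of these edges is

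$$O_J(\theta/r)A_s^+=o(r/s)A_s^+.$$

Finally, let $uw\in E_1\cap G_r$ be negative, with $u\prec w$. With probability $1-o(1)$, neither end has been used when $u$ is reached. The first trial is independent of the history, and by (7) it draws $w$ with probability at least $1/(\gamma nr)$. Given this draw, each of the following has probability $o(1)$:

- $T$ contains a popular vertex;
- $T$ contains a vertex picked earlier;
- $T$ contains a vertex preceding $u$, which has probability $O(\theta/s)$ by (8) and (T5).

So $uw$ is used with probability at least $(1-o(1))/(\gamma nr)\ge S/(nr)$. Thus (9) holds in expectation, and hence for some outcome. □

### 5.3 Completing the equipartition

We first build a random equipartition $\Pi$ that favors the nonpositive edges.

Let $\varepsilon:=3/(\gamma np)$, an upper bound on the entries of $y/\gamma$. The vector $(1-\varepsilon)y/\gamma$ satisfies Edmonds' conditions: use the entry bound when $|U|\le1/\varepsilon$, and the vertex sums otherwise. Draw a matching with these edge probabilities.

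Choose $k$ of its edges uniformly, or all of them if there are fewer than $k$, and call them *seeds*. Put the seeds in different divisions. Assign the other vertices uniformly to the remaining places, of which there are at least $n/3$.

**Lemma 8** *An edge $e$ is a seed with probability between $y_e/(S\gamma)$ and $y_e/\gamma$. If $y_e=0$, it lies inside a division of $\Pi$ with probability at most $(S-1-1/S)/n$.*

**Proof:** Each matching edge is chosen with probability at least $2/S$, which gives the first statement.

Now let $y_{uv}=0$. For any matching, $u$ and $v$ share a division with probability $O(1/n)$. With probability $1-o(1)$, the matching covers $u$, $v$ and all but $o(n)$ vertices. Then $u$ and $v$ belong to seeds with probability $2/S+o(1)$ each, asymptotically independently. They can share a division only if at most one belongs to a seed. Up to $o(1/n)$, the probability is

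$$2\cdot\frac2S\cdot\frac{S-2}S\cdot\frac1k+\Big(\frac{S-2}S\Big)^2\frac{S-3}{(S-2)k}=\frac{S-1-2/S}n.\qquad\square$$

**Lemma 9** *For every $r\in R$,*

$$\operatorname{val}(a)\le\Big(S-1-\frac1{2S}\Big)A_r^+-SA_r^-+o(r/s)A_s^+,\tag{14}$$

*where the last term is absent when $r=1$.*

**Proof:** For $r=1$, take the expected cost of $\Pi$ and use (7) and Lemma 8.

For $r<1$, take $\beta$, $\ell$ and $K$ from Lemma 6. The graph $K$ has maximum degree below $\beta n$ and contains no seed. *Mark* each division of $\Pi$ that meets $B$ or contains an edge of $K$. Also mark $\lceil3\beta n\rceil$ divisions chosen uniformly at random. Let $\Pi'$ be the family of unmarked divisions, and let $W$ be the union of the marked ones.

Condition on the seeds, and let $u\notin B$ have no seed partner in $B$. A given vertex other than $u$ and its seed partner joins the division of $u$ with probability $O(1/n)$. Two such vertices that do not form a seed both join it with probability $O(1/n^2)$. Since $|B|\le\beta n$, the division is marked with probability $O(\beta)$.

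By (8), a vertex $u\notin B$ has a seed partner in $B$ with probability at most $\theta/\gamma\le\beta$. Together with Lemmas 6 and 8, this gives

$$\mathbb E\ell(W)=O(\beta)\ell(V),\qquad\mathbb Ea^-(\Pi')\ge\frac{A_r^-(E_0)}{2S\gamma},\qquad\mathbb Ea^+(\Pi')\le\Big(S-1-\frac1S\Big)A_r^+(E_0)+O(\gamma)\ell(V).\tag{15}$$

For each outcome, put $\varphi(v):=S\ell(D)+a^-(D)$ if $v\in D\in\Pi'$, and $\varphi(v):=\ell(v)$ if $v\in W$. Then

$$\varphi(V)\le S^2\ell(V)+Sa^-(\Pi').$$

Take $\mathcal D$ and $U$ from Lemma 7. Keep $\mathcal D$ and the divisions of $\Pi'$ that miss $U$.

The remaining vertices lie outside $B$. Their number is a multiple of $S$ and is at least $S(3\beta n-|B|)\ge2S\beta n$. By the Hajnal–Szemerédi theorem, they can be split into divisions containing no edge of $K$. Each such division $D$ has $a(D)\le S\ell(D)$.

Every division dropped from $\Pi'$ contains a vertex of $U$. The price of that vertex pays both for the lost negative edges and for regrouping the division's vertices. Therefore

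$$\operatorname{val}(a)\le a(\mathcal D)+\varphi(U)+a^+(\Pi')-a^-(\Pi')+S\ell(W).$$

For large $J$, the term $O(\gamma)\varphi(V)$ in (9) is at most $O(\gamma)\ell(V)+a^-(\Pi')/2$. Taking expectations and using (9) and (15), we get

$$\operatorname{val}(a)\le\Big(S-1-\frac1S+O(\gamma)\Big)A_r^+-SA_r^-+O(\beta)\ell(V)+o(r/s)A_s^+.$$

Since $\beta\ell(V)\le8A_r^+/J$, a sufficiently large $J$ gives (14). □

These lemmas give the required estimate.

**Theorem 3** *In either setting, for all large $n$ and every inequality valid for $Q(kS)$, the probability that the weights are typical and $x^*$ violates the inequality is at most $\exp(-2\rho_S\theta n^2p)$.*

**Proof:** Suppose that the weights are typical and the conclusion of Lemma 4 holds. Multiply (14) by $\lambda_r$ and sum over the scales. Since $\lambda_rr/s\le\lambda_s$, each error term is absorbed at the next scale:

$$\operatorname{val}(a)\le\sum_r\lambda_r\Big[\Big(S-1-\frac1{2S}+o(1)\Big)A_r^+-SA_r^-\Big].$$

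By Lemma 3,

$$a^Tx^*=\sum_r\lambda_r\big[(S-1+o(1))A_r^+-(S-1+o(1))A_r^-\big].$$

This proves (6), so $x^*$ satisfies the inequality. □

## 6 Lower bounds on the number of inequalities

In this section, $\mathcal F$ is any family of valid inequalities that does not depend on the weights.

**Theorem 4** *Fix $S\ge3$. Suppose that $p\to0$ and $np^3/\log n\to\infty$. If $|\mathcal F|\le\exp(\rho_Sn^2p)$ for a suitable constant $\rho_S>0$, then whp*
$$\mathrm{LP}(\mathcal F)\le\mathrm{SDP}(\mathcal F)\le2Snp.$$

**Proof:** Use Setting I, and absorb the constant $\theta$ into $\rho_S$. By Lemma 2, Theorem 3 and the union bound, whp $x^*$ satisfies every member of $\mathcal F$. Now apply (5). □

**Theorem 5** *Fix $S\in\{5,6\}$ and $0<\alpha\le1/200$, and let $\chi_5=26/25$ and $\chi_6=11/9$. If $|\mathcal F|\le\exp(n^{\chi_S-6\alpha})$, then whp*
$$\mathrm{LP}(\mathcal F)\le\mathrm{SDP}(\mathcal F)\le2Sn^{1-2/S-\alpha}.$$

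**Proof:** Use the same argument in Setting II, with the value of $\theta n^2p$ given in (3). □

**Corollary 1** *For fixed $S\ge5$ and $|\mathcal F|\le\exp(n^{1.01})$, whp $\mathrm{OPT}/\mathrm{SDP}(\mathcal F)=\Omega(n^{1/200})$. For fixed $S\ge7$ and $|\mathcal F|\le\exp(n^{5/3})$, whp the ratio is $\Omega(n^{1/3-2/S}/\log n)$.*

**Proof:** Compare the bound on OPT in Theorem 1 with Theorem 5 for $\alpha=1/200$, and with Theorem 4 for $p=n^{-1/3}\log n$. □

**Corollary 2** *Fix $S\ge7$ and let $n^{2/3}\log n\le z\le n^{1-2/S}/(3S)$. The smallest family with $\mathrm{LP}(\mathcal F)\ge z$ whp satisfies*
$$\Omega(nz)\le\log|\mathcal F|\le O(nz\log n).$$
*The same holds for $\mathrm{SDP}(\mathcal F)$, and when "whp" is replaced by any fixed probability in $(0,1)$.*

**Proof:** Apply Theorem 1 with $p=3Sz/n$, and Theorem 4 with $p=z/(3Sn)$. □

Taking $z$ to be a constant multiple of $n^{1-2/S}$ gives the last row of Table 1. Taking $\alpha$ arbitrarily small in Theorem 5 gives the lower bounds for $S=5$ and $S=6$.

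## 7 Conclusions

For uniform random weights, the 2-partition inequalities used in [14] already give the right order of magnitude when divisions have three or four vertices. For larger fixed divisions, no family of comparable size in the edge variables can do so, even with the semidefinite constraint. The set partitioning relaxation has polynomial size and a constant ratio on the same instances. This gives a theoretical reason for changing variables, as in the branch-and-price approach of [9].

For $S\ge7$, we have determined the logarithm of the required number of cuts up to a factor $O(\log n)$. For $S=5$ and $S=6$, our upper and lower exponents do not match. Our results concern the bound obtained before branching, and they do not cover Euclidean weights.

## References

[1] I. Bárány and A. Pór. On 0-1 polytopes with many facets. *Advances in Mathematics*, 161:209–228, 2001.

[2] G. Braun, S. Fiorini, and S. Pokutta. Average case polyhedral complexity of the maximum stable set problem. *Mathematical Programming*, 160:407–431, 2016.

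[3] M. E. Dyer, Z. Füredi, and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures and Algorithms*, 3:91–106, 1992.

[4] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B:125–130, 1965.

[5] L. Federico and J. Larsson Danielsson. Minimal $H$-factors and covers. Preprint, 2023.

[6] M. Grötschel and Y. Wakabayashi. Facets of the clique partitioning polytope. *Mathematical Programming*, 47:367–387, 1990.

[7] A. Hajnal and E. Szemerédi. Proof of a conjecture of P. Erdős. In *Combinatorial Theory and its Applications II*, pages 601–623. North-Holland, 1970.

[8] P. E. Haxell. A condition for matchability in hypergraphs. *Graphs and Combinatorics*, 11:245–248, 1995.

[9] X. Ji and J. E. Mitchell. Finding optimal realignments in sports leagues using a branch-and-cut-and-price approach. *International Journal of Operational Research*, 1(1/2), 2005.

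[10] S. E. Karisch and F. Rendl. Semidefinite programming and graph equipartition. In *Topics in Semidefinite and Interior-Point Methods*, pages 77–95. AMS, 1998.

[11] J. H. Kim and V. H. Vu. Concentration of multivariate polynomials and its applications. *Combinatorica*, 20:417–434, 2000.

[12] S. G. Kolliopoulos and Y. Moysoglou. Extended formulation lower bounds via hypergraph coloring? arXiv:1410.1150, 2014.

[13] M. Labbé and F. A. Özsoy. Size-constrained graph partitioning polytopes. *Discrete Mathematics*, 310:3473–3493, 2010.

[14] J. E. Mitchell. Branch-and-cut for the k-way equipartition problem. Technical report, Mathematical Sciences, Rensselaer Polytechnic Institute, January 2001.

[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.
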